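# A complete separation criterion for sparse vine copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse vine copula, an arbitrary set of pair copulas is the independence copula. We determine all conditional independences that such a pattern implies. For simplified vines the answer is a graphical rule, v-separation. It is valid for all pair-copula densities, and almost every Gaussian vine with the given pattern has no further independence. Without the simplifying assumption a different rule is sound and complete, and the implied statements are exactly the semigraphoid consequences of the defining ones. In the simplified case these axioms do not suffice, even together with intersection and composition. We decide v-separation in time linear in the size of the vine matrix, and Markov equivalence of two sparse vines in polynomial time.

## 1. Introduction and related work

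Vine copulas are a standard tool for modelling multivariate dependence. A vine on $n$ variables has $n(n-1)/2$ pair copulas, and in large applications most of them are set to independence. Dißmann et al. (2013) do this after independence tests on financial returns. Nagler et al. (2019) use thresholding in a model of portfolio risk, and Müller and Czado (2019) use the lasso. These methods leave independence copulas scattered over all the trees.

Each independence copula states one conditional independence, and we ask which others follow. For Bayesian networks the answer is d-separation. It is sound (Verma and Pearl, 1990) and complete (Geiger and Pearl, 1990), and almost all Gaussian networks are faithful to it (Spirtes et al., 1993). For arbitrary lists of statements about discrete variables the question is undecidable (Li, 2023). Bedford and Cooke (2002) introduced vines as graphical models, but to our knowledge no separation theorem has been available for a general pattern of independence copulas.

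The closest results concern patterns in which every edge above an independence copula also carries one. Kovács and Szántai (2017) describe truncated vines as cherry tree copulas. Hobæk Haff et al. (2016) relate vines to chordal graphs, and Zhu and Kurowicka (2022) relate these patterns to strongly chordal graphs. Pfeifer and Kovács (2022) connect the cherry tree, chordal graph and matrix representations through perfect elimination orderings. Their theorem that the conditioned variables of the last edge occur only in leaf clusters is our combinatorial starting point.

Another line of work begins with a directed acyclic graph, which supplies the independences. Bauer and Czado (2016) and Derumigny et al. (2025) put pair copulas on its arcs. Müller and Czado (2018) give sufficient conditions for representing it by a truncated vine. Arrieta-Prieto (2026) determines which edges of a vine it makes independent. As Remark 2 shows, the independences of a sparse vine need not be those of any directed acyclic graph, even with latent variables.

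We treat every regular vine and every pattern, and prove the following.

- For simplified vines, v-separation is sound and complete, and almost all Gaussian vines are faithful to it (Theorem 7, the main result). In particular, an independence that holds for all Gaussian pair copulas holds for all pair copulas.
- Without the simplifying assumption, a second criterion is sound and complete, and so are the semigraphoid axioms (Theorem 8).
- Some v-separations cannot be derived from the defining statements by the semigraphoid, intersection and composition axioms (Theorem 9).
- Both criteria can be evaluated efficiently from the vine matrix, and Markov equivalence can be tested (Theorems 10 and 11).

Our rules first prune the vine and then test separation in an undirected graph. This format comes from Shachter (1986) and Lauritzen et al. (1990). A new feature for vines is that an edge can be pruned while the edges built on top of it remain.

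Section 2 collects the background. Section 3 proves the main result, and Section 4 studies the role of the simplifying assumption. Section 5 gives the algorithm, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Conditional independence

Let $N$ be a set of $n\ge2$ variables. We often write unions by juxtaposition. For disjoint $A,B,C\subseteq N$, the statement $A\perp B\mid C$ says that the variables in $A$ and $B$ are conditionally independent given those in $C$. In a graph, $C$ *separates* $A$ from $B$ if every path from $A$ to $B$ meets $C$.

A *semigraphoid* is a set of statements that contains those with $B=\emptyset$, is symmetric in $A$ and $B$, and satisfies
$$A\perp BR\mid C\quad\Longleftrightarrow\quad A\perp B\mid C\ \text{ and }\ A\perp R\mid BC .$$
The two forward implications are *decomposition* and *weak union*, and the backward one is *contraction*. The independences of any random vector form a semigraphoid. For nondegenerate Gaussian vectors, $A\perp BR\mid C$ also follows from $A\perp B\mid RC$ and $A\perp R\mid BC$ (*intersection*), and from $A\perp B\mid C$ and $A\perp R\mid C$ (*composition*).

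We need one consequence of the soundness of d-separation.

**Theorem 1** (Verma and Pearl, 1990; Lauritzen et al., 1990). *Let $r_1,\dots,r_n$ be an ordering of $N$, and let $\pi_j\subseteq\{r_{j+1},\dots,r_n\}$. Suppose that a semigraphoid contains $r_j\perp\{r_{j+1},\dots,r_n\}\setminus\pi_j\mid\pi_j$ for all $j$. Then it contains $A\perp B\mid C$ whenever $C$ separates $A$ from $B$ in the union of the complete graphs on the sets $\{r_j\}\cup\pi_j$.*

### 2.2 Vine structures

A *regular vine* is a sequence of trees $T_1,\dots,T_{n-1}$. The nodes of $T_1$ are the variables. The nodes of $T_{k+1}$ are the edges of $T_k$, and two of them may be joined only if they share a node of $T_k$.

The *cluster* of a variable is its singleton. The cluster $K_e$ of an edge $e$ is the union of the clusters of its two ends. These have the form $Da$ and $Db$, and we write $e=ab|D$. We say that $e$ is an edge *at* $a$ and *at* $b$, its two conditioned variables. Edges are ordered by inclusion: $f\le e$ means $K_f\subseteq K_e$. The words "above" and "below" refer to this order.

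The following facts are standard (Bedford and Cooke, 2002; Kurowicka and Cooke, 2006).

- **(V1)** Every pair of variables is the conditioned pair of exactly one edge. Different edges have different clusters.
- **(V2)** If $e=ab|D$, then $D$ is empty or a cluster. The edges $f\le e$ form a regular vine on $K_e$, and every $f<e$ has $K_f\subseteq Da$ or $K_f\subseteq Db$.

Part (a) of the next theorem is the leaf cluster theorem of Pfeifer and Kovács (2022), applied to a subvine.

**Theorem 2.** *Let $e=ab|D$.*

*(a) The edges $f\le e$ with $a\in K_f$ are all at $a$. They form a chain*
$$ab_1<ab_2|b_1<\dots<ab_m|b_1\dots b_{m-1}=e,$$
*which we call the column of $a$ up to $e$.*

*(b) If $p,q\in K_e$ are distinct, the edge $f$ with conditioned pair $pq$ satisfies $f\le e$.*

**Proof.** Part (a) is trivial for $D=\emptyset$. Otherwise let $e'$ be the edge with cluster $Da$. By (V2), every $f<e$ with $a\in K_f$ satisfies $f\le e'$. The edge $e'$ is at $a$. This is clear if $|D|=1$, and otherwise it follows by applying (V2) to $e'$ and the edge with cluster $D$. Induction on $|D|$ gives (a). For (b), apply (V1) to the vine on $K_e$. $\square$

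A vine is stored in a lower triangular *vine matrix* $(m_{i,j})$, whose entry $(i,j)$, $i>j$, stands for the edge $m_{j,j}\,m_{i,j}|m_{i+1,j}\dots m_{n,j}$ (Dißmann et al., 2013). The diagonal $r_j=m_{j,j}$ is an ordering of $N$, and the entries under $r_j$ are $r_{j+1},\dots,r_n$ in some order. Such a matrix encodes a vine exactly when each set $\{m_{i,j},\dots,m_{n,j}\}$ with $j<i<n$ is the cluster of an entry in a later column.

### 2.3 Sparse vine copulas

**Definition 1.** Let $G$ be any set of edges of a regular vine. We call these edges *active*. A *$G$-vine* is a random vector $U$ with a vine copula density in which all other pair copulas are independence copulas:
$$f(u)=\prod_{e=ab|D\in G}c_e\big(F_{a|D}(u_a|u_D),\,F_{b|D}(u_b|u_D);\,u_D\big).\tag{1}$$
It is *simplified* if no $c_e$ depends on its last argument, and *Gaussian* if in addition every $c_e$ is a Gaussian copula density.

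Active edges may also carry the independence copula. We use versions of the densities $c_e$ whose marginal integrals equal 1 everywhere. Continuous univariate margins do not affect conditional independence, so we work on the copula scale.

In (1), $c_e$ is the conditional copula density of $U_a,U_b$ given $U_D$ (Bedford and Cooke, 2001). Hence every $G$-vine satisfies the statements in
$$L(G)=\{\,a\perp b\mid D\ :\ ab|D\text{ is an edge not in }G\,\}.$$

**Example 1.** We take the vine matrix used by Pfeifer and Kovács (2022) and print the active entries in bold:
$$\begin{bmatrix}4&&&&\\5&1&&&\\1&5&2&&\\\mathbf2&\mathbf3&\mathbf5&3&\\3&2&\mathbf3&5&5\end{bmatrix},\qquad G=\{23,\ 13|2,\ 24|3,\ 25|3\}.$$

## 3. Graphical representation of independence in simplified vines

### 3.1 Vine representation using wires

In a simplified vine, each pair copula receives two conditional distribution functions and produces two new ones. This computation can be drawn as a graph, as in Cheng et al. (2025). An independence copula passes its arguments on unchanged, so we record only the active edges.

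**Definition 2.** The *wires* of $G$ are a *root* $a$ for each variable $a$, and two *outputs* $e^a,e^b$ for each active edge $e=ab|D$. The *input* $e_a$ is the wire $f^a$, where $f$ is the highest active edge at $a$ strictly below $e$. If there is no such edge, $e_a$ is the root $a$. This is well defined by Theorem 2.

The *wires of $e$* are $e_a,e_b,e^a,e^b$. A *wire path* is a nonempty sequence of wires in which consecutive ones are wires of a common active edge.

Each wire $w$ carries a function $g_w$ on $[0,1]^N$. For roots $g_a(u)=u_a$, and the recursion of Joe (1996) reads
$$g_{e^a}=\int_0^{g_{e_a}}c_e(t,g_{e_b})\,dt,\qquad g_{e^b}=\int_0^{g_{e_b}}c_e(g_{e_a},t)\,dt.\tag{2}$$
The density of a simplified $G$-vine is
$$f_G=\prod_{e=ab|D\in G}c_e(g_{e_a},g_{e_b}).\tag{3}$$
We write $U_w=g_w(U)$.

**Definition 3.** *Supports* are defined by $\operatorname{supp}(a)=\{a\}$ for roots, and
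$$\operatorname{supp}(e)=\operatorname{supp}(e^a)=\operatorname{supp}(e^b)=\operatorname{supp}(e_a)\cup\operatorname{supp}(e_b).$$
The *moral graph* $\operatorname{Mor}(G)$ has vertex set $N$. Two variables are adjacent if they lie in $\operatorname{supp}(e)$ for a common $e\in G$.

By induction, $g_w$ depends only on the variables in $\operatorname{supp}(w)$, and $\operatorname{supp}(e_a)\subseteq Da$ for $e=ab|D$.

**Theorem 3.** *Let $A,B,C\subseteq N$ be disjoint. Then $C$ fails to separate $A$ from $B$ in $\operatorname{Mor}(G)$ if and only if there is a wire path from a root in $A$ to a root in $B$ on which no wire has its support inside $C$.*

**Proof.** Given such a wire path, choose a variable outside $C$ in the support of each wire. Consecutive choices are equal or adjacent in $\operatorname{Mor}(G)$, so $C$ does not separate.

For the converse, let $v\in\operatorname{supp}(e)\setminus C$. If an output of an edge has $v$ in its support, so does one of the inputs. Descending in this way joins either output of $e$ to the root $v$, through wires whose supports contain $v$. Concatenate these wire paths along a path of $\operatorname{Mor}(G)$ that avoids $C$. $\square$

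### 3.2 Pruning a sparse vine

**Definition 4.** An active edge $e=ab|D$ is *barren at $a$* if every other active edge at $a$ lies above $e$, and no other active edge at $b$ lies above $e$.

The two *sides* of $e$ are $\{e_a,e^b\}$ and $\{e_b,e^a\}$. A side is *free* if neither of its wires is a wire of another active edge.

Part (b) below plays the role of Dirac's lemma on two simplicial vertices in a chordal graph.

**Theorem 4.** *(a) The side $\{e_a,e^b\}$ is free if and only if $e$ is barren at $a$. In that case $e_a$ is the root $a$.*

*(b) If $G\ne\emptyset$, there are two disjoint free sides.*

**Proof.** (a) The wire $e^b$ belongs to another edge exactly when some active edge at $b$ lies strictly above $e$, since a minimal such edge has $e^b$ as an input. The wire $e_a$ belongs to no other edge exactly when it is the root $a$ and no other active edge is minimal among those at $a$. This says that $e$ is the least active edge at $a$.

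(b) Choose a minimal edge $t=pq|D$, active or not, such that $f\le t$ for all $f\in G$. Some active edge has $p$ in its cluster. Otherwise all active clusters would lie in $Dq$, contrary to the minimality of $t$.

By Theorem 2, the active edges with $p$ in their cluster are at $p$ and form a chain. Let $e$ be the least of them, with conditioned pair $pb$. An active edge at $b$ above $e$ has $p$ in its cluster, so it is also at $p$, and it equals $e$ by (V1). Thus $e$ is barren at $p$.

In the same way some edge is barren at $q$. The two resulting free sides contain different roots, so they are different. Different free sides are disjoint by definition. $\square$

Suppose that $e=ab|D$ is barren at $a$, and put $G'=G\setminus\{e\}$. We identify the wires of $G'$ with the wires of $G$ other than $e_a$ and $e^b$, letting $e^a$ serve as the root $a$ of $G'$. By Definition 4, every edge of $G'$ then has the same inputs and outputs in $G'$ as in $G$.

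**Theorem 5.** *Let $e$ be barren at $a$, and take a simplified $G$-vine and the $G'$-vine with the same pair copulas on $G'$. The variables $U_w$, with $w$ a wire of $G'$, have the same joint law in both.*

**Proof.** Let $\tau(u)$ be obtained from $u$ by replacing $u_a$ with $g_{e^a}(u)$, and denote the wire functions of $G'$ by $g'_w$. Induction on (2) gives $g_w=g'_w\circ\tau$ for every wire $w$ of $G'$. Hence
$$f_G(u)=c_e\big(u_a,g_{e_b}(u)\big)\,f_{G'}(\tau(u)).$$
The function $g_{e_b}$ does not depend on $u_a$. With the other coordinates fixed, the first factor is therefore a probability density in $u_a$, and $g_{e^a}$ is its distribution function. By the probability integral transform, $\tau(U)$ has density $f_{G'}$. $\square$

**Definition 5.** For $S\subseteq N$, the *pruned set* $G_S$ is obtained from $G$ by repeatedly deleting an edge that is barren at a variable outside $S$, until there is none. For disjoint $A,B,C$, we say that $C$ *v-separates* $A$ from $B$ if it separates them in $\operatorname{Mor}(G_{ABC})$. The supports are computed in the pruned set.

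A barren edge stays barren when other edges are deleted. So $G_S$ does not depend on the order of deletion, and it grows with $S$.

**Example 2.** In Example 1 take $S=\{3,4,5\}$. The edge $13|2$ is barren at 1. After its deletion, the first-tree edge $23$ is barren at 2, although two active edges lie above it. We are left with $24|3$ and $25|3$, whose supports are now $\{2,4\}$ and $\{2,5\}$. So the empty set v-separates 3 from $\{4,5\}$.

For $S=\{1,3,4\}$ only $25|3$ is deleted, and $24|3$ has support $\{2,3,4\}$. So 1 does not v-separate 3 from 4.

### 3.3 Gaussian wires

Give each $e\in G$ the Gaussian copula with parameter $\rho_e\in(-1,1)$. Put $s_e=\sqrt{1-\rho_e^2}$ and $Y_w=\Phi^{-1}(U_w)$, where $\Phi$ is the standard normal distribution function. Then (2) becomes
$$Y_{e^a}=\frac{Y_{e_a}-\rho_eY_{e_b}}{s_e},\qquad Y_{e^b}=\frac{Y_{e_b}-\rho_eY_{e_a}}{s_e}.\tag{4}$$
Every $Y_w$ is thus a linear form in the root variables. By (3), these are nondegenerate centred Gaussian, with a precision matrix that is real analytic in the parameters. So the covariance matrix $\Sigma$ of all wires is real analytic on $(-1,1)^G$.

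Let $\Omega_G$ be the set of parameters at which every minor of $\Sigma$ that is not identically zero is nonzero. It is open, and its complement has measure zero.

We regard the $Y_w$ as vectors, with covariance as inner product. For sets of wires $A,B,C$, not necessarily disjoint, $A\perp B\mid C$ means that the residuals of $Y_A$ and $Y_B$ modulo $\operatorname{span}Y_C$ are orthogonal. Equivalently, $\operatorname{rank}\Sigma_{AC,BC}=\operatorname{rank}\Sigma_{C,C}$. We say that $C$ *determines* $w$ if $Y_w\in\operatorname{span}Y_C$, that is, if $w\perp w\mid C$. Being rank conditions, these properties hold either everywhere or nowhere on $\Omega_G$. In this subsection they always refer to $\Omega_G$.

Solving (4) for one side of $e$ in terms of the other gives
$$Y_{e_a}=\rho_eY_{e_b}+s_eY_{e^a},\qquad Y_{e^b}=s_eY_{e_b}-\rho_eY_{e^a}.\tag{5}$$
This orthogonal transformation is familiar from Schur parametrizations (Constantinescu, 1996).

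We use it to *rotate a free side*. Let $\{x,y\}$ be a free side of $e$, let $\{x',y'\}$ be the other side, and put $G'=G\setminus\{e\}$. Fix a point of $\Omega_G$, and let $\rho_e$ alone vary in an open interval $I$ so small that we stay in $\Omega_G$. Theorem 5 and (5) give three facts.

- **(R1)** The vectors $Y_w$ with $w\ne x,y$ can be kept fixed. They realize the Gaussian $G'$-vine at a point of $\Omega_{G'}$, because the minors for $G'$ are among the minors for $G$.
- **(R2)** The vectors $Y_x,Y_y$ have the same span as $Y_{x'},Y_{y'}$.
- **(R3)** Each of $Y_x,Y_y$ is a combination of $Y_{x'},Y_{y'}$ whose coefficient vectors at different values of $\rho_e$ are not proportional.

These facts are symmetric in $x$ and $y$. The next theorem is the core of the completeness proof. It shows that dependence carried along different wire paths cannot cancel identically.

**Theorem 6.** *Let $A,B,C$ be sets of wires of $G$ such that every free side meets $A\cup B\cup C$. If $A\perp B\mid C$, then every wire path from $A$ to $B$ contains a wire determined by $C$.*

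**Proof.** Take a counterexample with $|G|$ minimal. Enlarge $C$ to the set of all wires it determines, and remove these from $A$ and $B$. We still have a counterexample. The three sets are now disjoint, since a wire of $A\cap B$ would be determined. Some wire path $\gamma$ from $A$ to $B$ avoids $C$, so $G\ne\emptyset$.

*Step 1: we may assume that some free side does not meet both $A$ and $B$.*

Suppose that $\{x,y\}$ is a free side with $x\in A$ and $y\in B$. Rotate it, and take residuals modulo the fixed space $\operatorname{span}Y_C$. For $q\in B\setminus\{y\}$, the residual of $Y_q$ is fixed and orthogonal to $Y_x$ for all $\rho_e\in I$. By (R3) it is orthogonal to $Y_{x'}$ and $Y_{y'}$, hence to $Y_y$. Therefore
$$A\cup(B\setminus\{y\})\perp\{y\}\mid C.$$
This triple is again a counterexample, with the path $x,y$. We pass to it. By Theorem 4(b), some free side does not contain $y$.

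*Step 2: we move the independence across that side.*

From now on let $\{x,y\}$ be a free side, of an edge $e$, that does not meet both $A$ and $B$. Rotate it. Put $A_0=A\setminus\{x,y\}$ and $C_0=C\setminus\{x,y\}$. We will use the observation that
$$\text{a free side of }G'\text{ contains }x'\text{ or }y',\text{ or is also free in }G.\tag{6}$$

Suppose first that $x,y\in C$. By (R2), $x',y'\in C_0$, so $C_0$ and $C$ have the same span and $\gamma$ avoids all wires of $e$. By (R1) and (6), the triple $A,B,C_0$ is a counterexample in $G'$. This contradicts minimality.

So at most one of $x,y$ is in $C$. Write $\bar w$ for the residual of $Y_w$ modulo the fixed space $\operatorname{span}Y_{C_0}$, and let
$$P=\operatorname{span}(\bar x',\bar y')=\operatorname{span}(\bar x,\bar y).$$
We claim that, after exchanging $A$ and $B$ if necessary,
$$x,y\notin B,\quad\text{and for all }q\in B,\ p\in A_0,\ \ \bar q\text{ is orthogonal to }P\text{ and to }\bar p.\tag{7}$$

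*Case 1: $x,y\notin C$.* The side meets exactly one of $A$ and $B$, so we may assume $x\in A$. Here $C=C_0$. For $q\in B$, the fixed vector $\bar q$ is orthogonal to $\bar p$ for $p\in A_0$, and to $\bar x$ for all $\rho_e\in I$. By (R3) the vectors $\bar x$ span $P$, which proves (7).

In the remaining cases we may assume $y\in C$ and $x\notin C$. Since $x$ is not determined, $\bar x\notin\operatorname{span}(\bar y)$ for every $\rho_e\in I$. Thus $P\ne0$. If $P$ were a line, then $\bar y=0$ throughout $I$, and (R3) would give $P=0$. So $P$ is a plane. By (R3), $\bar y$ spans a different line of $P$ for each $\rho_e\in I$. The hypothesis $A\perp B\mid C$ now says
$$\langle\bar p,\bar q\rangle\,\|\bar y\|^2=\langle\bar p,\bar y\rangle\langle\bar q,\bar y\rangle\qquad(p\in A,\ q\in B,\ \rho_e\in I).\tag{8}$$

*Case 2: $y\in C$ and $x\in A\cup B$,* say $x\in A$. By (8) with $p=x$, the fixed vector $\bar q$ is orthogonal to $\|\bar y\|^2\bar x-\langle\bar x,\bar y\rangle\bar y$. This is a nonzero vector of $P$ perpendicular to $\bar y$. As $\rho_e$ varies, these vectors span $P$, so $\bar q$ is orthogonal to $P$. The right side of (8) therefore vanishes, and (7) follows.

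*Case 3: $y\in C$ and $x\notin A\cup B\cup C$.* For $p\in A$ and $q\in B$, both $\bar p$ and $\bar q$ are fixed. By (8), the quadratic form
$$z\mapsto\langle\bar p,\bar q\rangle\|z\|^2-\langle\bar p,z\rangle\langle\bar q,z\rangle$$
vanishes on infinitely many lines of the plane $P$, hence on all of $P$. A nonzero $z\in P$ orthogonal to $\bar p$ shows that $\langle\bar p,\bar q\rangle=0$. The product of the two linear forms then vanishes on $P$, so $\bar p$ or $\bar q$ is orthogonal to $P$. This holds for every pair $p,q$. Hence either all $\bar p$ or all $\bar q$ are orthogonal to $P$, which gives (7).

*Step 3: we obtain a smaller counterexample.*

Put $A'=A_0\cup\{x',y'\}$. By (7) and (R1), $A'\perp B\mid C_0$ holds in $G'$. By (6), every free side of $G'$ meets $A'\cup B\cup C_0$.

Direct $\gamma$ from $A$ to $B$. If it contains no wire of $e$, it is a wire path of $G'$ from $A'$ to $B$. Otherwise consider the last wire of $e$ on $\gamma$. It is not $x$ or $y$, since these are not in $B$ and all their neighbours are wires of $e$. So it is $x'$ or $y'$, and the part of $\gamma$ starting there is a wire path of $G'$ from $A'$ to $B$.

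In both cases the path avoids $C$, so none of its wires is determined by $C_0$. This contradicts the minimality of $|G|$. $\square$

### 3.4 Equivalence of separation and independence

**Theorem 7 (Main result).** *Let $G$ be any set of edges of a regular vine, and let $A,B,C\subseteq N$ be disjoint. The following are equivalent.*

*(a) $C$ v-separates $A$ from $B$.*

*(b) Every simplified $G$-vine satisfies $A\perp B\mid C$.*

*(c) Every Gaussian $G$-vine satisfies $A\perp B\mid C$.*

*(d) Some Gaussian $G$-vine with parameters in $\Omega_G$ satisfies $A\perp B\mid C$.*

*In particular, outside a closed null set of parameters, the conditional independences of a Gaussian $G$-vine are exactly the v-separations.*

**Proof.** Put $S=ABC$ and $H=G_S$. Pruning never removes a root in $S$. By Theorem 5, $U_S$ therefore has the same law in a simplified $G$-vine as in the $H$-vine with the same pair copulas on $H$.

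Assume (a). Let $A^*$ be the set of vertices reachable from $A$ in $\operatorname{Mor}(H)-C$, and let $B^*=N\setminus(A^*\cup C)$, so that $B\subseteq B^*$. Each support is a clique, so it lies in $A^*C$ or in $B^*C$. By (3), $f_H$ is the product of a function of $u_{A^*C}$ and a function of $u_{B^*C}$. Thus $A^*\perp B^*\mid C$ in the $H$-vine, and (b) follows.

Clearly (b) implies (c), and (c) implies (d).

Assume that (a) fails. Theorem 3 gives a wire path of $H$ from $A$ to $B$ on which no support lies inside $C$. Choose a point of $\Omega_H$ with all parameters negative. By (4), each $Y_w$ is then a combination of the root variables in $\operatorname{supp}(w)$ with strictly positive coefficients. The root variables are linearly independent, so $C$ determines no wire of the path.

Since $H$ is pruned, Theorem 4(a) shows that every free side of $H$ contains a root in $S$. By Theorem 6, $A\perp B\mid C$ fails on $\Omega_H$. By the first paragraph it fails for almost all Gaussian $G$-vines, and hence everywhere on $\Omega_G$. So (d) fails. $\square$

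**Remark 1.** For $S=N$ nothing is pruned. So for almost every Gaussian $G$-vine, the nonzero off-diagonal entries of the inverse correlation matrix are exactly the edges of $\operatorname{Mor}(G)$. The neighbourhood of a variable in $\operatorname{Mor}(G)$ is the smallest set that is a Markov blanket for it in all simplified $G$-vines.

**Remark 2.** The conditioned variables of an active edge are never v-separated, as we see by setting all other Gaussian parameters to zero. In Example 1, the pairs $13$, $23$ and $24$ are therefore never separated, while $1\perp2$, $3\perp4$ and $1\perp4\mid23$ belong to $L(G)$.

Suppose that these were the d-separations of a directed acyclic graph, possibly with latent and selection variables. Its maximal ancestral graph on $\{1,2,3,4\}$ (Richardson and Spirtes, 2002) would be the path $1,3,2,4$. The first two independences force colliders at 3 and at 2, which contradicts the third.

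## 4. The role of the simplifying assumption

### 4.1 A criterion for general vines

Without the simplifying assumption, a pair copula can involve its whole cluster. Both the pruning rule and the graph must change.

**Definition 6.** An active edge $e$ at $a$ is *exposed at $a$* if every active edge $f$ with $a\in K_f$ satisfies $f\le e$. The set $G^S$ is obtained from $G$ by repeatedly deleting an edge that is exposed at a variable outside $S$. The *cluster graph* $\operatorname{Cl}(G)$ joins two variables if they lie in the cluster of a common active edge.

As before, the order of deletion does not matter.

**Theorem 8.** *For disjoint $A,B,C\subseteq N$ and $S=ABC$, the following are equivalent.*

*(a) $C$ separates $A$ from $B$ in $\operatorname{Cl}(G^S)$.*

*(b) Every semigraphoid containing $L(G)$ contains $A\perp B\mid C$.*

*(c) Every random vector satisfying $L(G)$ satisfies $A\perp B\mid C$.*

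*(d) Every $G$-vine with positive density, simplified or not, satisfies $A\perp B\mid C$.*

**Proof.** Clearly (b) implies (c), and (c) implies (d).

*(a) implies (b).* Let $\mathcal I$ be a semigraphoid containing $L(G)$. For an edge $t$ at $p$, consider the column $pb_1<\dots<pb_m|b_1\dots b_{m-1}=t$. Let $\pi(p,t)=\{b_1,\dots,b_j\}$, where $j$ is the position of its highest active edge, and $j=0$ if there is none. Contraction along the remaining edges shows that $\mathcal I$ contains
$$p\perp\{b_{j+1},\dots,b_m\}\mid\pi(p,t).\tag{9}$$
If $j>0$, then $\{p\}\cup\pi(p,t)$ is an active cluster. Apply (9) to each column of a vine matrix. By Theorem 1, $\mathcal I$ contains all separations of $\operatorname{Cl}(G)$.

Now let $e$ be exposed at $a\notin S$. Let $\mathcal I'$ consist of the statements that belong to $\mathcal I$ once $a$ is erased from them. This is a semigraphoid, and it agrees with $\mathcal I$ on statements without $a$. We show that it contains $L(G\setminus\{e\})$.

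Let $t=pq|D$ be an edge outside $G\setminus\{e\}$. If $t$ is at $a$, erasing $a$ makes its statement trivial. Otherwise $t\notin G$, and if $a\notin D$ the statement is inherited from $\mathcal I$.

Suppose that $a\in D$. Since $t\notin G$, both $\pi(p,t)$ and $\pi(q,t)$ lie in $D$. If both contained $a$, then $p$ and $q$ would each share an active cluster with $a$, so $p,q\in K_e$. Theorem 2 would give $t\le e$, and then that $t$ is at $a$, a contradiction. So we may assume $a\notin\pi(p,t)$. Decomposition and weak union turn (9) into $p\perp q\mid D\setminus\{a\}$, as required.

Repeating this step gives a semigraphoid that contains $L(G^S)$ and agrees with $\mathcal I$ on statements within $S$. It contains all separations of $\operatorname{Cl}(G^S)$, so (b) follows.

*(d) implies (a).* Suppose that (a) fails. We use a parity construction. Let $F$ be the set of maximal edges of $G^S$. Assign to each $e\in F$ its own binary digit $r_e:[0,1]\to\{-1,1\}$. For $i\in K_e$ define a function $w_{e,i}$ as follows.

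- If $i\in S$, put $w_{e,i}=r_e$.
- If $i\notin S$, arrange cyclically the edges of $F$ whose clusters contain $i$. Put $w_{e,i}=r_er_{e'}$, where $e'$ follows $e$. If $e$ is the only such edge, then $w_{e,i}=1$.

Let $\chi_e(u)=\prod_{i\in K_e}w_{e,i}(u_i)$.

No edge $e=ab|D$ of $F$ is exposed at a variable outside $S$. So each of $a,b$ lies in $S$ or in the cluster of a second edge of $F$. Hence $w_{e,a}$ and $w_{e,b}$ have mean zero, and for fixed $u_D$ the function $1+\chi_e/2$ is a copula density in $(u_a,u_b)$.

Put these conditional copulas on $F$ and independence copulas elsewhere. No edge of $F$ lies below another, so their arguments in (1) are simply $u_a$ and $u_b$. We obtain a $G$-vine with the positive density
$$f=\prod_{e\in F}\Big(1+\tfrac12\chi_e\Big).$$

Expand this product into terms indexed by subsets of $F$, and integrate over $u_i$ for $i\notin S$. A term survives exactly when its subset contains all or none of the edges whose clusters contain $i$. Consider the equivalence relation on $F$ generated by having a variable outside $S$ in both clusters. The density of $U_S$ is a product over its classes $Q$:
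$$f_S=\prod_Q\big(1+2^{-|Q|}\psi_Q\big),\qquad\psi_Q=\prod_{e\in Q}\ \prod_{i\in K_e\cap S}r_e(u_i).$$

A shortest path from $A$ to $B$ in $\operatorname{Cl}(G^S)-C$ has all its inner vertices outside $S$. So for some class $Q$, the union of its clusters meets both $A$ and $B$. Write $\psi_Q=\alpha(u_A)\beta(u_B)\delta(u_C)$, where $\alpha$ and $\beta$ are nonempty products of distinct digits.

Different classes use different digits. Under $f_S$, the digits in $\psi_Q$ are therefore independent of all other digits of $U_S$, and
$$E[\alpha\mid U_C]=E[\beta\mid U_C]=0,\qquad E[\alpha\beta\mid U_C]=2^{-|Q|}\delta(U_C)\ne0.$$
So (d) fails. $\square$

**Remark 3.** The counterexample depends on finitely many digits. The same criterion is therefore complete for strictly positive distributions on finite sets.

**Example 3.** In Example 1 with $S=\{3,4,5\}$, only $13|2$ is deleted, and the clusters $234$ and $235$ remain. So $3\perp45$, which holds in every simplified $G$-vine, fails in some non-simplified one.

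### 4.2 The usual axioms do not suffice for simplified vines

In Example 3, the extra statement follows from $3\perp4$ and $3\perp5$ by composition. For maximal ancestral graphs, all separations follow from one statement per missing edge by the axioms of Section 2.1 (Sadeghi and Lauritzen, 2014). One might expect the same of v-separation, but this is false.

**Theorem 9.** *There is a sparse vine on ten variables with a v-separation that cannot be derived from $L(G)$ by the semigraphoid, intersection and composition axioms.*

**Proof.** Take the variables $0,\dots,9$ and the vine matrix
$$\begin{bmatrix}
0\\
9&9\\
\mathbf8&\mathbf8&8\\
\mathbf7&\mathbf7&7&7\\
\mathbf6&6&5&6&6\\
5&\mathbf5&1&4&5&5\\
4&1&2&3&1&4&4\\
\mathbf3&\mathbf2&4&1&2&3&1&3\\
1&4&3&2&\mathbf4&\mathbf1&\mathbf2&\mathbf1&2\\
2&3&\mathbf6&\mathbf5&3&2&\mathbf3&2&\mathbf1&1
\end{bmatrix}.$$
We name the sixteen active edges by their conditioned pairs. Among active edges at a common variable, the only comparabilities are
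$$12<13,15;\qquad34<24,46;\qquad57<79,07;\qquad68<89,08;$$
$$24<29;\qquad13<03;\qquad15<59;\qquad46<06;$$
$$29<59<79<89;\qquad03<06<07<08.$$

Let $C=\{5,6,7,8\}$, and let $\sigma$ be the statement $9\perp0\mid C$. Pruning deletes $12$ at 1, $34$ at 4, $24$ at 2 and $13$ at 3, and then stops. The moral graph is the union of the cliques $\{1,2,9\}\cup C$ and $\{3,4,0\}\cup C$. So $\sigma$ is a v-separation.

We check that adding one variable $k$ to $C$, or removing one, destroys the separation.

- *Add 1 or 2.* The twelve edges that survived before still survive. Because of $46$, the edge $24$ can be deleted only at 2, and only after $12$ has been deleted at 1. So $24$ survives. Then 4 lies in the supports of $29$ and $06$, which gives the path $9,4,0$.
- *Add 3 or 4.* In the same way $13$ survives. Then 1 lies in the supports of $03$ and $59$, which gives the path $9,1,0$.
- *Remove 5 or 7.* Take nonzero Gaussian parameters only on $57$, $79$ and $07$. Then $Y_9$ and $Y_0$ are nonzero multiples of $Y_7-\rho_{57}Y_5$ plus independent noises. They are dependent given $C\setminus\{k\}$, so by Theorem 7 they are not v-separated.
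- *Remove 6 or 8.* Use $68$, $89$ and $08$ in the same way.

By Theorem 7, the set of v-separations contains $L(G)$ and is closed under all the axioms. Remove $\sigma$ and its mirror image from this set. Neither is in $L(G)$.

The remaining set is still closed. Contraction, intersection and composition produce a new statement only with at least two variables on one side. Decomposition and weak union could produce $\sigma$ or its mirror image only from a v-separation with a further variable $k$ on one side. That would yield a v-separation of 9 from 0 with $k$ added to or removed from $C$, which we have excluded. $\square$

## 5. Reading independences from the vine matrix

The next algorithm tests v-separation without building the moral graph.

**Algorithm 1. Testing v-separation**

**Input:** a vine matrix with its active entries, and disjoint sets $A,B,C$.

1. Go through the rows from the bottom up. Each entry receives two wires from the ends of its edge, which are roots in the bottom row. An active entry creates two outputs. An inactive entry passes the two wires on.
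2. While some edge has a free side that contains no root in $ABC$, delete that edge and the two wires of that side.
3. Mark the roots in $C$. Go through the remaining edges tree by tree, and mark both outputs whenever both inputs are marked.
4. Search for a wire path from $A$ to $B$ through unmarked wires.

**Output:** "v-separated" if there is no such path, and "not v-separated" otherwise.

**Example 4.** In Example 1 take $A=\{4\}$, $B=\{5\}$ and $C=\{2\}$. Step 2 deletes $13|2$ at 1. The edge $e=23$ is not barren at 3, because $24|3$ is an edge at 2 above it. Step 3 marks only the root 2. Step 4 finds the path $4,e^2,5$, so $4\perp5\mid2$ is not implied. For $C=\{2,3\}$ the wire $e^2$ is marked too, and the algorithm returns "v-separated".

**Theorem 10.** *Algorithm 1 is correct. Step 1 takes $O(n^2)$ time and does not depend on $A,B,C$. The other steps take $O(n+|G|)$ time. The criterion of Theorem 8 can be tested in $O(n^3)$ time.*

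**Proof.** Step 2 computes $G_{ABC}$, by Theorem 4(a) and the identification of wires in Section 3.2. Step 3 marks exactly the wires with support inside $C$. Correctness then follows from Theorem 3.

For $i<n$, the two ends of entry $(i,j)$ are the entries $(i+1,j)$ and $(i+1,k)$, where $k$ is the leftmost diagonal position of any of $m_{i,j},\dots,m_{n,j}$. This is a running minimum along the column, as in Dißmann et al. (2013). So Step 1 takes constant time per entry.

There are $n+2|G|$ wires. For each wire keep the number of remaining edges that contain it. A side is free when both its counters equal 1. A deletion lowers the counters of the two surviving wires, and we scan the edges of a wire only when its counter reaches 1. Thus Step 2 takes $O(n+|G|)$ time, and so do Steps 3 and 4.

For the last claim, an edge at $a$ is exposed at $a$ exactly when it is the only maximal active edge whose cluster contains $a$. The maximal active edges are found in one pass through the matrix. There is at most one in each column, so their clusters can be listed in $O(n^2)$ time. Once an edge is exposed at $a$, Theorem 2 lets us delete all active edges whose clusters contain $a$, from the top down. So there are at most $n$ rounds. The final cluster graph can be built and searched in $O(n^3)$ time. $\square$

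Different matrices, and even different vine structures, can describe the same independences. This ambiguity can now be decided.

**Theorem 11.** *Let $G$ and $H$ be active sets in two regular vines on $N$. They have the same v-separations if and only if every statement of $L(H)$ is a v-separation for $G$, and every statement of $L(G)$ is a v-separation for $H$. This holds exactly when they define the same family of Gaussian copulas, and it can be tested in $O(n^4)$ time.*

**Proof.** By Theorem 7, $L(G)$ consists of v-separations for $G$, and likewise for $H$. So equal v-separations imply the stated condition.

The partial correlations on a regular vine parametrize the positive definite correlation matrices bijectively (Bedford and Cooke, 2002). Hence the Gaussian $G$-vines are exactly the nondegenerate Gaussian copulas satisfying $L(G)$. By Theorem 7, the stated condition therefore makes the two Gaussian families equal, and equal families have equal v-separations.

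The condition involves $O(n^2)$ statements, and each is tested in $O(n^2)$ time. $\square$

## 6. Conclusions

We determined the conditional independences implied by an arbitrary pattern of independence copulas in a regular vine. For simplified vines, one deletes barren edges and tests separation in the graph of supports. For general vines, one deletes exposed edges and tests separation in the graph of clusters. Both rules are sound and complete, so comparing them shows exactly which independences of a sparse vine are due to the simplifying assumption.

Soundness holds for all pair-copula densities, while faithfulness for almost all parameters was proved for the Gaussian family. Whether it also holds within other parametric families, such as Clayton, Frank or Gumbel, remains open.

## References

Arrieta-Prieto, M. E. (2026). Variable selection with regular vine copulas: Markov blanket recovery by voting over structures. arXiv:2612.22211.

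Bauer, A., Czado, C. (2016). Pair-copula Bayesian networks. *J. Comput. Graph. Statist.* 25, 1248–1271.

Bedford, T., Cooke, R. M. (2001). Probability density decomposition for conditionally dependent random variables modeled by vines. *Ann. Math. Artif. Intell.* 32, 245–268.

Bedford, T., Cooke, R. M. (2002). Vines – a new graphical model for dependent random variables. *Ann. Statist.* 30, 1031–1068.

Cheng, T., Vatter, T., Nagler, T., Chen, K. (2025). Vine copulas as differentiable computational graphs. arXiv preprint.

Constantinescu, T. (1996). *Schur Parameters, Factorization and Dilation Problems.* Birkhäuser.

Derumigny, A., Horsman, N., Kurowicka, D. (2025). Restrictions of PCBNs for integration-free computations. arXiv:2510.03518.

Dißmann, J., Brechmann, E. C., Czado, C., Kurowicka, D. (2013). Selecting and estimating regular vine copulae and application to financial returns. *Comput. Statist. Data Anal.* 59, 52–69.

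Geiger, D., Pearl, J. (1990). On the logic of causal models. In *Uncertainty in Artificial Intelligence 4.* North-Holland.

Hobæk Haff, I., Aas, K., Frigessi, A., Lacal, V. (2016). Structure learning in Bayesian networks using regular vines. *Comput. Statist. Data Anal.* 101, 186–208.

Joe, H. (1996). Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters. In *Distributions with Fixed Marginals and Related Topics.* IMS.

Kovács, E., Szántai, T. (2017). On the connection between cherry-tree copulas and truncated R-vine copulas. *Kybernetika* 53, 437–460.

Kurowicka, D., Cooke, R. M. (2006). *Uncertainty Analysis with High Dimensional Dependence Modelling.* Wiley.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* 69, 3493–3510.

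Müller, D., Czado, C. (2018). Representing sparse Gaussian DAGs as sparse R-vines allowing for non-Gaussian dependence. *J. Comput. Graph. Statist.* 27, 334–344.

Müller, D., Czado, C. (2019). Selection of sparse vine copulas in high dimensions with the Lasso. *Stat. Comput.* 29, 269–287.

Nagler, T., Bumann, C., Czado, C. (2019). Model selection in sparse high-dimensional vine copula models with an application to portfolio risk. *J. Multivariate Anal.* 172, 180–192.

Pfeifer, D., Kovács, E. A. (2022). Matrix and graph representations of vine copula structures. arXiv:2205.04783.

Richardson, T., Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30, 962–1030.

Sadeghi, K., Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli* 20, 676–696.

Shachter, R. D. (1986). Evaluating influence diagrams. *Oper. Res.* 34, 871–882.

Spirtes, P., Glymour, C., Scheines, R. (1993). *Causation, Prediction, and Search.* Springer.

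Verma, T., Pearl, J. (1990). Causal networks: semantics and expressiveness. In *Uncertainty in Artificial Intelligence 4.* North-Holland.

Zhu, K., Kurowicka, D. (2022). Regular vines with strongly chordal pattern of (conditional) independence. *Comput. Statist. Data Anal.* 172, 107461.
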